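# A Simple Proof for the Category Test of an Expert

Claude

*Autonomous unpublished manuscript*

**Abstract**

The category test of Dekel and Feinberg rests on the following theorem: given a first category set of infinite binary sequences, the probability measures that assign it positive probability form a first category set in the weak\* topology. The shortest earlier proof we know combines the portmanteau theorem with the density of finitely supported measures. We give a proof that needs neither. It extends each of finitely many histories so as to avoid a nowhere dense set, and then adds up finitely many inequalities. With one more observation, and the description of the weak\* topology by open sets, the same method proves the theorem for every metric space, and in particular for every Polish space. **JEL Classification:** C12, D83

## 1 Introduction

Bob claims to know the distribution of an infinite sequence of 0's and 1's. Alice has no prior over distributions and will see just one realization. Dekel and Feinberg (2005, 2006) propose that she have Bob name a first category event, that is, a countable union of nowhere dense sets, and that she pass him if the event occurs. Two properties justify this test.

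1. If Bob knows the distribution, he can name an event on which he passes with probability one.
2. Whichever event he names, the distributions that give him a positive chance of passing form a first category set.

The first property is classical. The second is the main theorem of Dekel and Feinberg (2005, Theorem 3), and our purpose is to simplify its proof.

The test was a response to negative results on calibration, a criterion studied by Dawid (1982). Foster and Vohra (1998) showed that a forecaster who knows nothing can become calibrated by randomizing, and Sandroni (2003) extended this conclusion to a broad class of tests. Property 2 concerns a fixed event. Guarding against a Bob who randomizes is a separate problem, treated by Dekel and Feinberg (2006) and Olszewski and Sandroni (2009), and we do not address it.

Property 2 also has a history in measure theory. It appears for compact metric spaces in Dubins and Freedman (1964, 3.16) and for Polish spaces in Caruvana and Kallman (2017, Theorem 10), whose proof is the shortest we know. For a closed nowhere dense set $F$, they show that the measures vanishing on $F$ form a dense $G_\delta$ set. The $G_\delta$ property comes from the portmanteau theorem. Density comes from the theorem that measures with finite support in a dense set approximate every measure (Parthasarathy 1967, Theorem II.6.3). Dekel and Feinberg follow the same two-part plan, quoting the portmanteau theorem and arguing the approximation directly.[^1]

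We replace the two parts by a single step. A neighborhood of a distribution can be specified by lower bounds on the probabilities of the histories of some fixed length, and these bounds can account for nearly all of the probability. Extend each history until it rules out $F$, and *keep the same bounds*. The new requirements are stricter than the old ones, they can still be met, and they leave almost no probability for $F$.

This argument takes no limit of measures. It does not need $F$, or any set of measures, to be closed, and it never examines how the probability of $F$ varies with the measure. Extending a history to avoid a nowhere dense set is the familiar move of the Banach–Mazur game (Oxtoby 1980, Chapter 6). The point here is that making this move once for each history, with the bounds unchanged, is the whole proof.

Section 2 proves both properties for sequences. Section 3 extends property 2 to all metric spaces. The saving there is smaller, since we use a form of the portmanteau theorem, whose short proof we include. We close with an implication for rejection in finite time.

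## 2 A Direct Proof that the Category Test is "Good"

Give $\Omega=\{0,1\}^\infty$ the product topology and let $\Delta(\Omega)$ be its set of Borel probability measures. A *cylinder* of length $k$ is the set of all sequences that begin with a given history of length $k$. The $2^k$ such cylinders form a partition $\mathcal C_k$ of $\Omega$.

A subset of a topological space is *nowhere dense* if every non-empty open set has a non-empty open subset disjoint from it. Thus if $F\subset\Omega$ is nowhere dense, every cylinder contains a cylinder disjoint from $F$. For a set that is not Borel, probability means outer probability, so no measurability assumption is needed below.

The weak\* topology on $\Delta(\Omega)$ is the coarsest one that makes $\lambda\mapsto\int f\,d\lambda$ continuous for each bounded continuous $f$. On sequences this is just the coarsest topology that makes the probability of each cylinder continuous. Since the probabilities of the cylinders in $\mathcal C_k$ sum to one, lower bounds on all of them also give upper bounds. Hence every neighborhood of $\mu$ contains, for some $k$ and all sufficiently small $\delta>0$, the set[^2]

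$$
B=\{\lambda\in\Delta(\Omega)\mid \lambda(C)>\mu(C)-2^{-k}\delta \text{ for all } C\in\mathcal C_k\}. \tag{1}
$$

For completeness we first recall property 1 with its standard proof (cf. Oxtoby 1980, Theorem 16.5). It plays no part in the proof of the main theorem.

**Proposition 1** *Each $\mu\in\Delta(\Omega)$ assigns probability one to some first category set.*

**Proof.** Cylinders are uncountable and $\mu$ has at most countably many atoms, so there is a dense sequence of points $\omega^1,\omega^2,\dots$ none of which is an atom. Given $n$, surround each $\omega^j$ by a cylinder of probability less than $2^{-j}/n$. The union $U_n$ of these cylinders is open and dense, and $\mu(U_n)\le 1/n$. So $\bigcup_n(\Omega\setminus U_n)$ is of first category and has probability one. ■

We now turn to property 2.

**Theorem 2** *If $S\subset\{0,1\}^\infty$ is of first category, then $M_S=\{\lambda\in\Delta(\Omega)\mid\lambda(S)>0\}$ is of first category in the weak\* topology.*

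**Proof.** Write $S=\bigcup_n F_n$ with each $F_n$ nowhere dense. Then $M_S=\bigcup_{n,m}\{\lambda\mid\lambda(F_n)\ge 1/m\}$. So it is enough to show that, for $F$ nowhere dense and $\varepsilon>0$, every non-empty open set $G\subset\Delta(\Omega)$ has a non-empty open subset on which $\lambda(F)<\varepsilon$.

Take $B\subset G$ as in (1), with $\delta\le\varepsilon$. Inside each $C\in\mathcal C_k$ choose a cylinder $C'$ disjoint from $F$, and let

$$
B'=\{\lambda\in\Delta(\Omega)\mid \lambda(C')>\mu(C)-2^{-k}\delta \text{ for all } C\in\mathcal C_k\}. \tag{2}
$$

This set is open. It lies in $B$ because $C'\subset C$, and it is non-empty because we can put mass $\mu(C)$ on a point of each $C'$. For $\lambda\in B'$, adding the inequalities in (2) gives

$$
\lambda(F)\le 1-\sum_{C\in\mathcal C_k}\lambda(C')<\delta\le\varepsilon. \qquad ■
$$

## 3 Discussion and extensions

Dekel and Feinberg also assert their theorem for Polish spaces of realizations. Our method covers these, and needs neither completeness nor separability. Open sets take the place of cylinders.

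On any metric space $(\Omega,d)$, the weak\* topology is generated by the sets

$$
\{\lambda\mid\lambda(U)>a\},\qquad U\subset\Omega \text{ open},\ a\in\mathbb R. \tag{3}
$$

This is the topological form of the portmanteau theorem. To verify it, observe that for open $U\neq\Omega$ and continuous $f:\Omega\to[0,1]$,

$$
\lambda(U)=\sup_n\int\min\{1,\,n\,d(\omega,\Omega\setminus U)\}\,d\lambda(\omega),
\qquad
\int f\,d\lambda=\sup_n\frac1n\sum_{j=1}^n\lambda(f>j/n).
$$

By the first identity, the sets (3) are weak\* open. By the second, $\int f\,d\lambda$ is lower semicontinuous in the topology they generate. The same holds for $1-f$, so the integral is continuous in that topology.

As before, we shrink the events and keep the bounds. The events may now overlap, so one more observation is needed to see that the bounds can still be met.[^3]

**Theorem 3** *Let $\Omega$ be a metric space. If $S\subset\Omega$ is of first category, then $M_S$ is of first category in the weak\* topology on $\Delta(\Omega)$.*

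**Proof.** The first paragraph of the proof of Theorem 2 applies unchanged. We may replace $F$ by its closure, and by (3) we may take

$$
G=\{\lambda\mid\lambda(U_i)>a_i \text{ for } i=0,\dots,r\}
$$

with each $U_i$ open. We let $U_0=\Omega$ and $a_0=1-\varepsilon$, a requirement that every measure meets. The set

$$
G'=\{\lambda\mid\lambda(U_i\setminus F)>a_i \text{ for } i=0,\dots,r\}
$$

is an open subset of $G$, and its requirement for $i=0$ says that $\lambda(F)<\varepsilon$.

To see that $G'$ is non-empty, take $\mu\in G$. Partition $\Omega$ into finitely many non-empty Borel cells according to which of the sets $U_i$ a point belongs to. For each cell $A$, the intersection of those $U_i$ that contain $A$ is open and non-empty, so it has a point outside $F$. Put mass $\mu(A)$ on that point. The resulting probability measure $\nu$ satisfies $\nu(U_i\setminus F)\ge\mu(U_i)>a_i$ for every $i$, so $\nu\in G'$. ■

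Property 1 does not extend as far, since a point mass at an isolated point gives every first category set probability zero. It does hold in Polish spaces without isolated points. There every non-empty open set is uncountable, and the proof of Proposition 1 goes through with balls in place of cylinders.

Finally, we return to sequences and ask when Alice can reject Bob. Dekel and Feinberg (2005, Proposition 4) show that, outside a first category set of distributions, a closed nowhere dense prediction is refuted by some finite date with high probability. The proof of Theorem 2 exhibits such a date, along with the histories that refute the prediction. Say that $F$ is *refuted by date $N$* if no sequence in $F$ begins with the first $N$ observed outcomes.

**Proposition 4** *Let $F\subset\{0,1\}^\infty$ be nowhere dense and let $\varepsilon>0$. Every non-empty open set of distributions has a non-empty open subset $B'$ and a date $N$ such that, under each $\lambda\in B'$, the prediction $F$ is refuted by date $N$ with probability greater than $1-\varepsilon$.*

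**Proof.** Take $B'$ as in (2) and let $N$ be the greatest length of the cylinders $C'$. If the realization lies in one of them, then $F$ is refuted by date $N$. Their union has probability greater than $1-\varepsilon$ under every $\lambda\in B'$. ■

The union of these sets $B'$ is open and dense. So for a fixed $F$ and $\varepsilon$, only a nowhere dense set of distributions fails to have such a date.

[^1]: In the February 2005 version, the approximation step assumes that each weak\* neighborhood contains one defined by a single continuous function. In general several functions are needed. For example, requiring probability above $1/8$ for each of the four histories of length two defines a neighborhood of the fair-coin measure containing no measure supported on at most two points. Every neighborhood defined by one function contains such a measure. The density theorem repairs this step, and the proof given here does not need it.

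[^2]: Here are the details. Indicators of cylinders are continuous, so their probabilities are weak\* continuous. Conversely, a neighborhood of $\mu$ contains all $\lambda$ with $|\int f_j\,d\lambda-\int f_j\,d\mu|<\eta$, for some $\eta>0$ and finitely many continuous $f_j:\Omega\to[-1,1]$. By uniform continuity, for some $k$ each $f_j$ is within $\eta/4$ of a $[-1,1]$-valued function that is constant on every $C\in\mathcal C_k$. For $\lambda\in B$, the numbers $\lambda(C)-\mu(C)$ sum to zero and their negative parts total less than $\delta$, so their absolute values total less than $2\delta$. Thus the two integrals of $f_j$ differ by less than $\eta/2+2\delta$, which is at most $\eta$ when $\delta\le\eta/4$.

[^3]: Collapsing each cell of the partition generated by finitely many open sets to one point is a standard way to construct finitely supported measures in a given neighborhood, and is not ours. See Topsøe (1970) for the topology generated by (3) and for density results in general spaces.
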